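\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\ii}{\mathrm{i}}

\title{The exact accuracy of global power variations\\
for the regularity of a multifractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the minimum of the Hurst function of a multifractional Brownian motion can be estimated from global power variations of non-overlapping increments. All powers may be used, at finitely many fixed fractions of the sampling frequency $n$. On a ball of $C^2$ Hurst functions with an interior minimum, with $1/2$ inside the admissible range of values, the minimax risk of such estimators is equivalent to $\frac{9\pi^2}{64}(\ln\ln n)^2/(\ln n)^3$. If the minimum is attained on a set whose measure is bounded below, the risk is of order $(\ln n)^{-3}$. The lower bound comes from two smooth Hurst functions whose unordered increments are asymptotically indistinguishable in total variation. An explicit estimator gives the matching upper bound, even when the scale of the process is unknown.
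\end{abstract}

\noindent{\bf Keywords:} Hurst function, minimax lower bound, multifractional Brownian motion, permutation mixture, power variation

\section{Introduction}

The roughness of a fractional Brownian motion is the same at all times. Multifractional Brownian motion (mBm) is a Gaussian model in which it may change along the path. To define it, take a complex Gaussian measure $W$ and consider the real field
\begin{equation}\label{field}
\BB(t,H):=\frac1{c_H}\int_\R\frac{e^{\ii tx}-1}{|x|^{H+1/2}}\,W(dx),\qquad t\in[0,1],\ H\in(0,1),
\end{equation}
where $c_H$ is such that $\var\BB(1,H)=1$. The mBm with Hurst function $h:[0,1]\to(0,1)$ is $B^h_t:=\BB(t,h(t))$. If $h$ is H\"older continuous of an order exceeding $\max h$, the global regularity of the path is $h_{\min}:=\min h$. We wish to estimate this number from the increments $\Delta_i:=B^h_{i/n}-B^h_{(i-1)/n}$, $1\le i\le n$.

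Two kinds of methods exist. Local methods estimate $h(t)$ in short time windows, and they converge at polynomial rates. Bardet and Surgailis \cite{BS} obtain such rates uniformly on compact subsets of $(0,1)$, and Shen and Hsing \cite{SH} develop the minimax theory for smooth $h$; see \cite{MW} for a related model. The global method of Lebovits and Podolskij \cite{LP} needs no window. It belongs to the family of procedures built on the power variations
\[
V(B^h,r)^n:=\sum_{i=1}^n|\Delta_i|^r .
\]
They prove that a ratio of quadratic variations at two frequencies estimates $h_{\min}$ consistently, provided that $h\in C^2$ and that its minimizers form finitely many intervals and points, with contact of finite order if there is no interval. For isolated minimizers they find a bias of order $1/\ln n$. They suggest that better rates may be possible when the minimum is attained on an interval.

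The purpose of this article is to find the limit of the global approach. We allow any measurable function of all the variations $V(B^h,r)^{n/k}$, where $r>0$ is arbitrary and $k$ divides a fixed integer $m$. Suppose that $h$ lies in a H\"older ball of order $\eta$, that its minimum has contact of order at least $p\ge\eta$, and that $1/2$ is inside the admissible range of $h$. We show that the smallest possible worst-case error is
\begin{equation}\label{intro}
(1+o(1))\Big(\frac{3\pi}{4p}\Big)^2\,\frac{(\ln\ln n)^2}{(\ln n)^3}.
\end{equation}
So the rate $1/\ln n$ can be improved by almost two powers of $\ln n$, and no further. Additional frequencies do not even improve the constant. When the minimum is attained on an interval, only the factor $(\ln\ln n)^2$ disappears, and the polynomial rates of local methods remain out of reach. We know of no earlier lower bound for global estimators of $h_{\min}$.

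Here is the reason for \eqref{intro}. The variables $n^{h_{\min}}\Delta_i$ have variances $v_i$ that lie essentially in $(0,1]$. Once their order is forgotten, they reveal the averages $n^{-1}\sum_i\Phi(v_i)$, up to errors of about $n^{-1/2}$, for bounded holomorphic functions $\Phi$ on the disc $|v-1|<1$. They reveal essentially nothing else. Locating $\max_i v_i$ then becomes an extremal problem in the disc slit along $(0,1]$, which a conformal map solves.

In method, the closest work is that of Carpentier, Delattre, Roquain and Verzelen \cite{CDRV}. They find, up to constants, the minimax risk for the smallest mean of independent Gaussian variables. We borrow their idea of using the first level crossing of a Chebyshev-type statistic. Lower bounds by moment matching go back to \cite{LNS}, and extremal problems for bounded holomorphic functions are used in a similar spirit in \cite{PSW}. Our lower bound has two further difficulties. The function $h$ must be smooth, so the variances cannot be drawn independently from a prior. Moreover, the increments are dependent. Shuffled independent samples are studied by Han and Niles-Weed \cite{HN}, who bound in particular the effect of changing one marginal within a family of finite $\chi^2$-diameter. We need to change all marginals at once, in a family of infinite $\chi^2$-diameter. This is done in Lemma \ref{shuffle} which, like \cite{HN}, exploits the orthogonality of products of centered variables.

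Section 2 defines global statistics and states the results. Section 3 contains the proofs.

\section{Background and main results}

\subsection{Basic properties and global statistics}

Fix $\eta,L>0$, $0<a<b<\min\{1,\eta\}$, $p\in(0,\infty]$ and $\kappa\in(0,1/8]$. With $k=\lceil\eta\rceil-1$, let $|h|_\eta$ be the sum of $\|h'\|_\infty,\dots,\|h^{(k)}\|_\infty$ and of the $(\eta-k)$-H\"older constant of $h^{(k)}$. We denote by $\cH$ the class of functions $h:[0,1]\to[a,b]$ with $|h|_\eta\le L$ that satisfy
\begin{equation}\tag{$\mathscr A_p$}\label{A}
\operatorname{Leb}\{t:\ h(t)\le h_{\min}+x\}\ge\kappa\,x^{1/p}\qquad\text{for all }x\in(0,1].
\end{equation}
A minimizer with contact of order $p$, as in \cite{LP}, gives \eqref{A} for some $\kappa$. The case $p=\infty$ means that the set of minimizers has measure at least $\kappa$.

\begin{defi}
Let $m\ge1$ and $n=mN$, and cut $(\Delta_1,\dots,\Delta_n)$ into $N$ consecutive blocks of length $m$. A statistic is \emph{$m$-global} if it is a measurable function of the increments that is unchanged when the blocks are permuted and when any block is multiplied by $-1$.
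\end{defi}

Every measurable function of $\{V(B^h,r)^{n/k}: r>0,\ k\mid m\}$ is $m$-global. Throughout, $m$ is fixed and $n\to\infty$ along multiples of $m$. The quantity of interest is
\[
\cR_n:=\inf_{T\ m\text{-global}}\ \sup_{h\in\cH}\ \E_h|T-h_{\min}| .
\]

We record some covariance estimates. The field \eqref{field} satisfies (see \cite[Section 2.1]{LP})
\begin{equation}\label{cov}
\E[\BB(t,H)\BB(s,H')]=\tfrac12F(H,H')\big(t^{H+H'}+s^{H+H'}-|t-s|^{H+H'}\big),
\end{equation}
where $F(H,H')=c^2_{(H+H')/2}/(c_Hc_{H'})$ is smooth and $F(H,H)=1$. Differentiating the kernel in \eqref{field} gives
\begin{equation}\label{lip}
\|\BB(t,H)-\BB(t,H')\|_{L^2}\le C|H-H'|,\qquad H,H'\in[a,b].
\end{equation}
We freeze $h$ on each block. For $i$ in the $l$th block put $H_i:=h(l/N)$ and
\[
U_i:=\BB(i/n,H_i)-\BB((i-1)/n,H_i),\qquad E_i:=\Delta_i-U_i .
\]
With $\rho(\alpha,k):=\frac12\big((k+1)^\alpha+|k-1|^\alpha-2k^\alpha\big)$, formula \eqref{cov} yields
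\begin{equation}\label{corU}
\var U_i=n^{-2H_i},\qquad \corr(U_i,U_j)=F(H_i,H_j)\,\rho(H_i+H_j,|i-j|).
\end{equation}
These correlations are $O((1+|i-j|)^{2b-2})$, and $\|E_i\|_{L^2}\le Cn^{-(\eta\wedge1)}$ by \eqref{lip}. Hence, with $\nu:=(\eta\wedge1)-b\in(0,1)$ and uniformly over $\cH$,
\begin{equation}\label{basic}
\var\Delta_i=n^{-2H_i}\big(1+O(n^{-\nu})\big),\qquad|\corr(\Delta_i,\Delta_j)|\le C(1+|i-j|)^{-\nu}.
\end{equation}

\subsection{Optimal global estimation of $h_{\min}$}

We begin with the example behind the lower bound.

\begin{prop}\label{pair}
Assume that $a\le1/2<b$ and $p\ge\eta$, and fix $\gamma\in(0,1/4)$. If $p<\infty$, let $\lambda:=(1-3\gamma)\frac3p\ln\ln n$. If $p=\infty$, let $\lambda>0$ be any constant such that
\begin{equation}\label{small}
\kappa\lambda^2(1+\lambda)^3e^{(1+\gamma)\lambda}\le c_0,
\end{equation}
where $c_0>0$ depends only on $\gamma$ and $\eta$. For large $n$ there are $C^\infty$ functions $h_0,h_1\in\cH$, depending on $n$ and each attaining its minimum on an interval of positive length, such that
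\begin{equation}\label{gap}
\epsilon_n:=\min h_0-\min h_1\sim\frac{1-\gamma}{(1+\gamma)^2}\cdot\frac{\pi^2\lambda^2}{8(\ln n)^3}
\end{equation}
and
\begin{equation}\label{tv}
\sup\big\{|\E_{h_0}T-\E_{h_1}T|:\ T\text{ is $m$-global},\ |T|\le1\big\}\longrightarrow0 .
\end{equation}
\end{prop}

Next we construct an estimator. Fix $\gamma\in(0,1/4)$ and set
\begin{equation}\label{Theta}
\Theta(v):=\cosh\Big((1-\gamma)\frac{2\ln n}\pi\,\arctan\sqrt{\frac{v-1}{1+\gamma}}\Big),\qquad|v-1|<1+\gamma .
\end{equation}
The right side is even in the square root, so $\Theta$ is holomorphic. Let $P$ be its Taylor polynomial at $v=1$ of degree $k_n:=\lceil6\gamma^{-1}\ln n\rceil$, and write $P(v)=\sum_k\alpha_kv^k$. Let $\mu_r$ be the $r$th absolute moment of $\mathcal N(0,1)$, and define
\[
Q_n(s):=\sum_{k=0}^{k_n}\frac{\alpha_k\,V(B^h,2k)^n}{n\,\mu_{2k}}\,s^k,\qquad\widehat s:=\inf\{s>0:\ Q_n(s)\ge3\},
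\]
with $\inf\emptyset=\infty$. Finally, put
\[
\lambda_n:=\frac3p\ln\ln n+\ln\frac{12}\kappa,\qquad\bar\epsilon_n:=\frac{\pi^2\lambda_n^2}{16(1-\gamma)^4(\ln n)^3},
\]
and let $\widehat h$ be the projection of $\ln\widehat s/(2\ln n)-\bar\epsilon_n$ onto $[0,1]$. This estimator is $m$-global for every $m$. The next result needs neither $a\le1/2<b$ nor $p\ge\eta$.

\begin{prop}\label{upper}
There is $c>0$ such that the following holds for large $n$.
\begin{itemize}
\item[(i)] $\sup_{h\in\cH}\E_h|\widehat h-h_{\min}|\le\bar\epsilon_n+n^{-c}$.
\item[(ii)] Suppose that $n$ is even and that $Y=\sigma B^h$ is observed, with $\sigma>0$ unknown. Put
\[
r_n:=\frac{2\ln n}{\ln(n/2)},\qquad\widehat\sigma:=\Big(\frac{2\,V(Y,r_n)^{n/2}}{\mu_{r_n}V(Y,2)^n}\Big)^{1/(r_n-2)} .
\]
Then $\widehat h$, computed from $Y/\widehat\sigma$, is $2$-global and satisfies the bound in (i) for every $\sigma$.
\end{itemize}
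\end{prop}

The class $\cH$ enters the estimator only through the shift $\bar\epsilon_n$. Omitting the shift at most doubles the bound. Together, the two propositions give our main result.

\begin{theo}\label{main}
Assume that $a\le1/2<b$ and $p\ge\eta$, and fix $m\ge1$.
\begin{itemize}
\item[(i)] If $p<\infty$, then
\[
\lim_{n\to\infty}\frac{(\ln n)^3}{(\ln\ln n)^2}\,\cR_n=\Big(\frac{3\pi}{4p}\Big)^2 .
\]
\item[(ii)] If $p=\infty$, the lower and upper limits of $(\ln n)^3\cR_n$ are positive and finite. Both are equivalent to $\frac{\pi^2}{16}(\ln\kappa)^2$ as $\kappa\to0$.
\end{itemize}
\end{theo}

\begin{rem}
Let $p=\eta$ and $\kappa\le L^{-1/\eta}$. If $\eta\le1$, condition \eqref{A} holds automatically, so the theorem covers the whole H\"older ball. If $1<\eta\le2$, the condition holds whenever $h$ has an interior minimizer, since $h'$ vanishes there. The functions of Proposition \ref{pair} are smooth and have interior minimizers. Thus, for $a\le 1/2<b$, the constant on a $C^2$ ball of functions with an interior minimum is $9\pi^2/64$. \qed
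\end{rem}

\begin{rem}
The denominator in \cite{LP} is the overlapping sum $\sum_i(\Delta_i+\Delta_{i+1})^2$. It adds the quadratic variations along the even and the odd subgrid. By \eqref{lln} below, their ratio is $1+O_{\mathbb P}(n^{-c})$. Hence the estimator of \cite{LP} is within $O_{\mathbb P}(n^{-c})$ of a $2$-global one.

The exact value of this overlapping sum cannot be added to the information we allow. Indeed, the power variations determine the increments up to a signed permutation. The only signed permutations that preserve the form $\sum_ix_ix_{i+1}$ are the identity, time reversal and their negatives. If the increments have a joint density, one would therefore recover the entire sample almost surely, up to these symmetries. \qed
\end{rem}

Our example is located near Brownian motion, which is why Theorem \ref{main} assumes $a\le1/2<b$. For other ranges, and for $p<\eta$, we prove only the upper bound.

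\section{Proofs}

The letters $c,C$ stand for positive constants whose values may vary. They may depend on $\gamma$, $m$ and the parameters of $\cH$, but not on $n$ or $h$. We always take $n$ large enough.

\subsection{Proof of Proposition \ref{pair}}

\subsubsection{Construction of $h_0$ and $h_1$}

Put $w:=(\ln n)^{-3(1-\gamma)/p}$ if $p<\infty$, and $w:=\kappa$ if $p=\infty$. In both cases $w\le1/8$. Let
\[
K:=(1+\gamma)\frac{2\ln n}\pi,\qquad\Omega(u):=1-(1-\gamma)\tanh^2u .
\]
The function $\Omega$ maps $\R$ onto $(\gamma,1]$, while $\Omega(\ii y)=1+(1-\gamma)\tan^2y$. We will give $h_1$ a narrow dip, corresponding to imaginary $u$, and compensate for it by changing the time spent at real $u$.

Fix even $C^\infty$ functions $\varphi,\chi:\R\to[0,1]$ as follows. The function $\varphi$ equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. The function $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $[-1-\gamma,1+\gamma]$. Define a real even Schwartz function $\Psi$ by
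\begin{equation}\label{Psi}
\int_\R\cos(\xi x)\Psi(x)\,dx=\chi(\xi)M(\xi),\qquad M(\xi):=w\int_{-1}^1\big(\cosh(\lambda\xi\varphi(s))-1\big)\,ds .
\end{equation}
Then $\int\Psi=0$. On the support of $\chi$, the derivatives of $M$ up to order $k$ are bounded by $C_k\zeta_k$, where $\zeta_k:=w\lambda^2(1+\lambda)^ke^{(1+\gamma)\lambda}$. With $\langle x\rangle:=(1+x^2)^{1/2}$, Fourier inversion gives
\begin{equation}\label{Psibd}
|\Psi^{(k')}(x)|\le C_{k,k'}\,\zeta_k\,\langle x\rangle^{-k},\qquad k,k'\ge0,
\end{equation}
where the constants depend only on $k,k',\gamma$. If $p<\infty$, every $\zeta_k$ tends to $0$, because $(1+\gamma)(1-3\gamma)<1-\gamma$. If $p=\infty$, the $\zeta_k$ do not depend on $n$. In both cases $\zeta_3\le c_0$.

Let $\beta:=1/(2\lceil\eta\rceil)$. Let $\psi_0$ be the multiple of $\langle x\rangle^{-1-\beta}$ with integral $1/4$, and put $\psi_1:=\psi_0-\Psi$. By \eqref{Psibd} and $\int\Psi=0$, we can choose $c_0=c_0(\gamma,\eta)$ so that, for all $x$,
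\begin{equation}\label{dom}
|\Psi(x)|\le\tfrac12\psi_0(x),\qquad\Big|\int_{-\infty}^x\Psi\Big|\le\min_{|z-x|\le1}\psi_0(z).
\end{equation}
For $j=0,1$ define $x_j:(0,1/4)\to\R$ by $\int_{-\infty}^{x_j(t)}\psi_j=t$. We now define two variance profiles $v_0,v_1$.
\begin{itemize}
\item On $(0,1/4)$, let $v_j(t):=\Omega(x_j(t)/K)$, and put $v_j(0):=\gamma$.
\item On $[1/4,1/2]$, let $v_0=v_1$ be a fixed nondecreasing $C^\infty$ function that equals $\gamma$ near $1/4$ and $1$ near $1/2$.
\item On $[1/2,1]$, let $v_0:=1$ and $v_1(t):=\Omega\big(\ii\lambda K^{-1}\varphi((t-3/4)/w)\big)$.
\end{itemize}
The Hurst functions are
\begin{equation}\label{defh}
h_j:=\frac12+\frac{1-\ln v_j}{2\ln n}.
\end{equation}
Since $\gamma\le v_j\le1+o(1)$, we have $1/2<h_j\le1/2+C/\ln n\le b$. Moreover,
\[
\epsilon_n=\frac{\ln\big(1+(1-\gamma)\tan^2(\lambda/K)\big)}{2\ln n},
\]
which gives \eqref{gap}.

\emph{Smoothness.} By \eqref{Psibd} and \eqref{dom}, $|(1/\psi_j)^{(k)}(x)|\le C_k\langle x\rangle^{1+\beta-k}$. For $k\ge1$ we also have
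\[
|\partial_x^k\ln\Omega(x/K)|\le C_kK^{-k}e^{-2|x|/K}\le C_k\langle x\rangle^{-k}e^{-|x|/K}.
\]
On $(0,1/4)$ the derivative in $t$ acts as $\psi_j^{-1}\partial_x$ at $x=x_j(t)$. Therefore
\[
|(\ln v_j)^{(k)}(t)|\le C_k\langle x\rangle^{k\beta}e^{-|x|/K}\le C_kK^{k\beta},\qquad k\ge1 .
\]
The middle expression tends to $0$ at both ends of $(0,1/4)$, so $h_j\in C^\infty([0,1])$. On $[0,1/2]$, the derivatives of $h_j$ of orders $1,\dots,\lceil\eta\rceil$ are $O((\ln n)^{-1/2})$.

On $[1/2,1]$, the function $h_0$ is constant and $h_0-h_1=\epsilon_n\Xi_n((t-3/4)/w)$. Here $\Xi_n$ is supported in $[-1,1]$, and each of its derivatives is bounded uniformly in $n$. This dip contributes $O(\epsilon_nw^{-\eta})$ to $|h_1|_\eta$ and $O(\epsilon_nw^{-1/2})$ to $\|h_1'\|_{L^2}$. If $p<\infty$, then $\epsilon_nw^{-p}\le C\lambda^2(\ln n)^{-3\gamma}\to0$, and $p\ge\eta>1/2$. If $p=\infty$, then $w$ is constant. In either case,
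\begin{equation}\label{norms}
|h_j|_\eta\to0,\qquad\|h_j'\|_{L^2}\to0 .
\end{equation}

\emph{Condition \eqref{A}.} The function $h_0$ is minimal on $[1/2,1]$. The function $h_1$ is minimal on an interval of length $w\ge\kappa\epsilon_n^{1/p}$, which covers $x\le\epsilon_n$. For $x>\epsilon_n$, its sublevel set contains $[1/2,1]$. Thus $h_0,h_1\in\cH$.

\emph{Closeness.} By definition, $\int_{x_0(t)}^{x_1(t)}\psi_0=\int_{-\infty}^{x_1(t)}\Psi$. So \eqref{dom} gives $|x_0-x_1|\le1$, and consequently
\begin{equation}\label{close}
\|v_0-v_1\|_\infty\to0 .
\end{equation}

\subsubsection{Matching of holomorphic averages}

Let $\mathbb D:=\{v\in\mathbb C:|v-1|<1-\gamma/2\}$.

\begin{lem}\label{match}
For every bounded holomorphic function $\Phi$ on $\mathbb D$,
\[
\Big|\sum_{l=1}^N\big(\Phi(v_1(l/N))-\Phi(v_0(l/N))\big)\Big|\le Cn^{1/2-\gamma/3}\sup_{\mathbb D}|\Phi| .
\]
\end{lem}

\begin{proof}
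We may assume $\sup|\Phi|=1$. Then $|\Phi'|\le C$ on $\{|v-1|\le1-\gamma\}$. On the strip $|\operatorname{Im}u|\le\pi/4$ we have $|\tanh u|\le1$. Hence $\Lambda(u):=\Phi(\Omega(u))-\Phi(\gamma)$ is even, is holomorphic near this strip, and satisfies there
\[
|\Lambda(u)|\le C|\Omega(u)-\gamma|\le C|\cosh u|^{-2}\le Ce^{-2|\operatorname{Re}u|}.
\]
Shifting the contour shows that its Fourier transform obeys $|\widehat\Lambda(\xi)|\le Ce^{-\pi|\xi|/4}$. It follows that $\Lambda(u)=\frac1{2\pi}\int\widehat\Lambda(\xi)\cos(\xi u)\,d\xi$ in the open strip. By the definition of $v_j$ and by \eqref{Psi},
\begin{align*}
\int_0^1\big(\Phi(v_1)-\Phi(v_0)\big)dt
&=w\int_{-1}^1\big(\Lambda(\ii\lambda\varphi(s)/K)-\Lambda(0)\big)ds-\int_\R\Lambda(x/K)\Psi(x)\,dx\\
&=\frac1{2\pi}\int_\R\widehat\Lambda(\xi)\big(1-\chi(\xi/K)\big)M(\xi/K)\,d\xi .
\end{align*}
Since $0\le M(\xi)\le e^{\lambda|\xi|}$, the modulus of the last expression is at most
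\[
C\int_K^\infty e^{-(\pi/4-\lambda/K)\xi}\,d\xi\le Ce^\lambda n^{-(1+\gamma)/2}\le Cn^{-1/2-\gamma/3}.
\]
The total variation of $v_j$ is bounded uniformly in $n$. So the Riemann sums differ from the integrals by $O(1/N)$, and the lemma follows.
\end{proof}

\subsubsection{Reduction to conditionally independent blocks}

Let $(h,v)$ be either $(h_0,v_0)$ or $(h_1,v_1)$, and put $X_i:=\sqrt{en}\,U_i$. By \eqref{corU} and \eqref{defh}, the $l$th block of $X$ has covariance matrix $\Gamma(v(l/N))$, where
\begin{equation}\label{Gamma}
\Gamma(z):=z\,\Big(\rho\Big(1+\frac{1-\ln z}{\ln n},\,|i-j|\Big)\Big)_{i,j\le m}=z\big(I_m+O(1/\ln n)\big).
\end{equation}
The function $\Gamma$ is holomorphic on $\mathbb D$, and the estimate is uniform there.

\begin{lem}\label{freeze}
Let $\varrho=(\varrho_{ij})$ be the correlation matrix of $X$. There are $\tau_n\to0$ such that
\[
\varrho\ge(1-\tau_n)I_n,\qquad|\varrho_{ij}|\le\tau_n/|i-j|\quad(i\ne j).
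\]
Moreover, the total variation distance between the laws of $X$ and $\sqrt{en}\,(\Delta_i)_{i\le n}$ tends to $0$.
\end{lem}

\begin{proof}
Put $y_i:=H_i-1/2\in(0,C/\ln n]$, and let $k=|i-j|\ge1$ and $y=y_i+y_j$. Note that $k^y\le C$ and $F(H_i,H_j)=1+O(1/\ln n)$. We have $\rho(1+y,1)=2^y-1$. For $k\ge2$, Taylor's formula gives $\rho(1+y,k)=\frac12y(1+y)k^{y-1}(1+O(1/k))$. Hence
\begin{equation}\label{rho}
\varrho_{ij}=\frac{y_i+y_j}2\,k^{y-1}+O\Big(\frac1{k^2\ln n}+\frac1{k(\ln n)^2}\Big).
\end{equation}
In particular, $|\varrho_{ij}|\le C/(k\ln n)$. The matrix
\[
\Pi_{ij}:=\sqrt{y_iy_j}\int_0^1z^{-y_i-y_j}e^{-z|i-j|}\,dz
\]
is positive semidefinite, because $(e^{-z|i-j|})_{i,j}$ is. Its diagonal entries are $O(1/\ln n)$. Off the diagonal, extending the integral to $(0,\infty)$ shows that $\Pi_{ij}=\sqrt{y_iy_j}\,k^{y-1}$, up to an error of the same form as in \eqref{rho}. Also,
\[
0\le\frac{y_i+y_j}2-\sqrt{y_iy_j}\le|y_i-y_j|\le C\|h'\|_{L^2}\sqrt{k/n}.
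\]
So the absolute row sums of the symmetric matrix $\varrho-I_n-\Pi$ are at most $\tau_n:=C(1/\ln n+\|h'\|_{L^2})$. By \eqref{norms}, this proves the first assertion.

For the second, let $\omega_j$ be the integral of $|h'|$ over the time interval of the block containing $j$. Then $n\sum_j\omega_j^2\le m^2\|h'\|_{L^2}^2$. The variable $E_j$ is a sum of two terms of the form $\BB(s,H)-\BB(s,H')$, with $|H-H'|\le\omega_j$ and $H,H'\ge1/2$. By \eqref{lip}, $|\cov(E_i,E_j)|\le C\omega_i\omega_j$. Differentiating \eqref{cov} in $t$ and in the second Hurst index gives
\[
|\cov(U_i,\BB(s,H)-\BB(s,H'))|\le C|H-H'|\int_{(i-1)/n}^{i/n}\big(1+|\ln t|+|\ln|t-s||\big)dt .
\]
By the Cauchy--Schwarz inequality, $\sum_i\cov(U_i,E_j)^2\le C\omega_j^2/n$. Thus the covariance matrices $\Sigma$ of $X$ and $\Sigma'$ of $\sqrt{en}\,(\Delta_i)$ satisfy
\[
\|\Sigma'-\Sigma\|_{\rm HS}\le C\big(\|h'\|_{L^2}+\|h'\|_{L^2}^2\big)\to0 .
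\]
Since $\Sigma\ge(\gamma/2)I_n$, the eigenvalues $z_i$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I_n$ satisfy $\sum z_i^2\to0$. The Kullback--Leibler divergence $\frac12\sum(z_i-\ln(1+z_i))$ therefore tends to $0$, and Pinsker's inequality concludes the proof.
\end{proof}

Put $u_l:=(1-2\tau_n)v(l/N)$. By Lemma \ref{freeze}, the blocks of $X$ have the same joint law as
\begin{equation}\label{split}
\theta_l+\sqrt{u_l}\,\mathbf Z_l,\qquad l=1,\dots,N,
\end{equation}
where the $\mathbf Z_l$ are independent standard normal vectors in $\R^m$, and $\theta=(\theta_l)$ is a centered Gaussian family independent of them. The lemma also gives
\begin{equation}\label{theta}
\cov(\theta_l,\theta_l)\ge\gamma\tau_nI_m,\qquad\|\cov(\theta_l,\theta_k)\|\le\frac{C\tau_n}{1+|l-k|}.
\end{equation}

\subsubsection{An inequality for unordered samples}

For a positive function $g$ on $\R^m$, write $\|f\|_g^2:=\int f^2/g$.

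\begin{lem}\label{shuffle}
Let $f_1,\dots,f_N$, $g_1,\dots,g_N$ and $q$ be positive probability densities on $\R^m$. Suppose that $g_k=g$ for all $k$ in a nonempty set $J$, and put $d_l:=f_l-g_l$. If $T$ is a symmetric measurable function on $(\R^m)^N$ with $|T|\le1$, then
\begin{multline*}
\Big|\int T\,\Big(\bigotimes_lf_l-\bigotimes_lg_l\Big)\Big|\le\frac2{\sqrt{|J|}}\Big\|\sum_ld_l\Big\|_g\\
+\frac{2\pi}{|J|}\Big(\sum_{k\in J}\sum_{l=1}^N\big(\|d_l\|_g^2\,\|q\|_{f_l}^2+\|d_l\|_{g_l}^2\,\|q\|_{f_k}^2\big)\Big)^{1/2}.
\end{multline*}
\end{lem}

\begin{proof}
We may assume that the right side is finite. For $0<s<1$, let $x_1,\dots,x_N$ be independent under $\E_s$, with densities $f_l^s:=sf_l+(1-s)g_l$. Consider the centered variables
\[
A_{lk}:=\frac{d_l}{f_k^s}(x_k),\qquad Z_k:=\frac q{f_k^s}(x_k)-1 .
\]
Then $\frac d{ds}\E_sT=\sum_l\E_s[TA_{ll}]$. For $k\ne l$, the quantity $\E_s[TA_{ll}(1+Z_k)]$ is the integral of $T$ against $d_l(x_l)q(x_k)\prod_{i\ne k,l}f_i^s(x_i)$. Exchanging $x_k$ and $x_l$ shows that it equals $\E_s[TA_{lk}(1+Z_l)]$. Therefore
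\[
\E_s[TA_{ll}]=\E_s[T(A_{lk}+W_{lk})],\qquad W_{lk}:=A_{lk}Z_l-A_{ll}Z_k .
\]
This also holds for $k=l$, with $W_{ll}=0$. Averaging over $k\in J$ and summing over $l$, we get
\[
\Big|\frac d{ds}\E_sT\Big|\le\frac1{|J|}\Big\|\sum_{k\in J}\frac{\sum_ld_l}{f_k^s}(x_k)\Big\|_{L^2}+\frac1{|J|}\Big\|\sum_{k\in J}\sum_{l\ne k}W_{lk}\Big\|_{L^2}.
\]
The first sum has independent centered terms, and $f^s_k\ge(1-s)g$. Its second moment is thus at most $|J|\,\|\sum_ld_l\|_g^2/(1-s)$. In the second sum, terms with different sets $\{k,l\}$ are orthogonal. Its second moment is thus at most
\[
4\sum_{k\in J}\sum_{l\ne k}\big(\E_sA_{lk}^2\,\E_sZ_l^2+\E_sA_{ll}^2\,\E_sZ_k^2\big).
\]
For all $k,l$ we have $\E_sA_{lk}^2\le\|d_l\|_{g_k}^2/(1-s)$ and $\E_sZ_k^2\le\|q\|_{f_k}^2/s$. It remains to integrate in $s$, using $\int_0^1(1-s)^{-1/2}ds=2$ and $\int_0^1(s(1-s))^{-1/2}ds=\pi$.
\end{proof}

\subsubsection{Proof of \eqref{tv}}

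Let $G_z$ be the density of $\mathcal N(0,\Gamma(z))$, and put $g_l:=G_{v_0(l/N)}$. Then $g_k=g:=G_1$ for all $k$ in $J:=\{k:N/2\le k\le N\}$. Regard an $m$-global statistic $T$ with $|T|\le1$ as a function of the blocks multiplied by $\sqrt{en}$. By Lemma \ref{freeze}, it suffices to show, for both choices of $(h,v)$ and uniformly in $T$, that
\begin{equation}\label{goal}
\E\,T(X)-\int T\bigotimes_lg_l\longrightarrow0 .
\end{equation}

We use \eqref{split} and condition on $\theta$. Since $T$ ignores the signs of the blocks, we may multiply the blocks by independent random signs. They are then conditionally independent, with densities
\[
f_l(x)=\phi_l(x)\,e^{-|\theta_l|^2/(2u_l)}\cosh(x\cdot\theta_l/u_l),
\]
where $\phi_l$ is the density of $\mathcal N(0,u_lI_m)$. Note that $\E f_l=G_{v(l/N)}$. We apply Lemma \ref{shuffle} with $q$ the density of $\mathcal N(0,\frac\gamma2I_m)$, and show that both terms of the bound have expectation $o(1)$.

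\emph{The second term.} Since $\gamma/2\le u_l\le2$, we have $q\le C\phi_l$. Hence $\|q\|_{f_l}^2\le Ce^{C|\theta_l|^2}$. By \eqref{close} and \eqref{Gamma}, the covariance matrix of $g_l$ is $u_lI_m+o(1)$, uniformly in $l$. That of $g$ is $I_m+o(1)$, and $u_l\le1+o(1)$. Consequently,
\[
\min\{g_l(x),g(x)\}\ge c\,e^{-2|x|^2/(3u_l)},\qquad|g_l(x)-\phi_l(x)|\le o(1)\,\phi_l(x)e^{|x|^2/(12u_l)} .
\]
From $\cosh z-1\le z^2e^{|z|}$ and $|x||\theta_l|\le|x|^2/24+6|\theta_l|^2$ we also obtain
\[
|f_l(x)-\phi_l(x)|\le C|\theta_l|^2e^{C|\theta_l|^2}\phi_l(x)e^{|x|^2/(12u_l)} .
\]
These bounds give
\[
\|d_l\|_g^2+\|d_l\|_{g_l}^2\le o(1)+C|\theta_l|^4e^{C|\theta_l|^2},
\]
where the term $o(1)$ is deterministic. The covariance matrix of $\theta_l$ is $O(\tau_n)$. By the Cauchy--Schwarz inequality, each summand of the double sum in Lemma \ref{shuffle} therefore has expectation $o(1)$, uniformly in $k$ and $l$. Since $|J|\ge N/2$, the second term has expectation $o(1)$.

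\emph{The first term.} Write
\[
\sum_ld_l=\sum_l(f_l-\E f_l)+\sum_l\big(G_{v(l/N)}-G_{v_0(l/N)}\big)=:D_1+D_2 .
\]
By \eqref{theta}, the largest canonical correlation of $\theta_l$ and $\theta_k$ is at most $C/(1+|l-k|)$. For fixed $x$, the variable $f_l(x)$ is an even function of $\theta_l$, so its Hermite expansion has no term of degree one. Expanding in canonical coordinates, as is classical (cf.\ \cite{Ar}), gives
\[
|\cov(f_l(x),f_k(x))|\le\frac C{(1+|l-k|)^2}\sqrt{\var f_l(x)\,\var f_k(x)} .
\]
Hence $\E D_1(x)^2\le C\sum_l\var f_l(x)\le C\sum_l\E\,d_l(x)^2$. Dividing by $g$ and integrating, we find $\E\|D_1\|_g^2=o(N)$.

If $v=v_0$, then $D_2=0$. Let $v=v_1$. For fixed $x$, the function $z\mapsto G_z(x)$ extends holomorphically to $\mathbb D$. On this disc,
\[
\operatorname{Re}(1/z)\ge\frac1{2-\gamma/2}\ge\frac12+\frac\gamma8 .
\]
Together with \eqref{Gamma}, this gives $\sup_{z\in\mathbb D}|G_z(x)|^2/g(x)\le Ce^{-\gamma|x|^2/10}$. Applying Lemma \ref{match} for each $x$, we obtain $\|D_2\|_g\le Cn^{1/2-\gamma/3}=o(\sqrt N)$.

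So the first term also has expectation $o(1)$. This proves \eqref{goal} and the proposition. \qed

\subsection{Proof of Proposition \ref{upper}}

In this subsection we use \eqref{basic} with $m=1$, so that $H_i=h(i/n)$.

\subsubsection{Known scale}

In the unit disc, $|\operatorname{Re}\arctan z|<\pi/4$. Hence $|\Theta|\le n^{(1-\gamma)/2}$. Cauchy's estimates and the inequality $(1+\gamma/2)/(1+\gamma)\le e^{-\gamma/3}$ then give
\begin{equation}\label{approx}
|P(v)-\Theta(v)|\le1/n\qquad\text{for }|v-1|\le1+\gamma/2 .
\end{equation}
On $[0,1]$ the argument of $\cosh$ in \eqref{Theta} is imaginary, so $|\Theta|\le1$. On $[1,2]$ the function $\Theta$ is increasing. Put
\[
\sigma_i^2:=\var\Delta_i,\qquad\delta:=4\bar\epsilon_n\ln n,\qquad s_0:=n^{2h_{\min}},\qquad s_1:=s_0e^\delta .
\]
Then $c(\ln n)^{-2}\le\delta\to0$ and $\frac2\pi(1-\gamma)^2\sqrt\delta\,\ln n=\lambda_n$. By \eqref{basic}, $s\sigma_i^2\in[0,1+2\delta]$ for all $s\in[0,s_1]$. On $[0,1+2\delta]$ we have
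\begin{equation}\label{Pbd}
-1-1/n\le P\le(\ln n)^C .
\end{equation}

\emph{The mean.} By construction, $\E Q_n(s)=n^{-1}\sum_iP(s\sigma_i^2)$. Therefore
\begin{equation}\label{mean0}
\E Q_n(s)\le1+1/n\qquad\text{for }0\le s\le s_0(1-Cn^{-\nu}).
\end{equation}
Let $I:=\{i:H_i\le h_{\min}+\gamma\delta/(4\ln n)\}$. By H\"older continuity, the intervals $[(i-1)/n,i/n]$ with $i\in I$ cover the set $\{h\le h_{\min}+\gamma\delta/(8\ln n)\}$. So \eqref{A} gives
\[
|I|/n\ge\kappa\big(\gamma\delta/(8\ln n)\big)^{1/p}\ge\kappa(\ln n)^{-3/p},
\]
where we used that $\lambda_n\to\infty$ when $p<\infty$. For $i\in I$ we have $s_1\sigma_i^2\ge1+(1-\gamma)\delta$. For small $\delta$,
\[
\arctan\sqrt{\frac{(1-\gamma)\delta}{1+\gamma}}\ge(1-\gamma)\sqrt\delta,
\]
and so $\Theta(s_1\sigma_i^2)\ge e^{\lambda_n}/2$. It follows that
\begin{equation}\label{mean1}
\E Q_n(s_1)\ge\tfrac12\kappa(\ln n)^{-3/p}e^{\lambda_n}-1-1/n\ge4 .
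\end{equation}

\emph{The fluctuations.} The monic Hermite polynomials satisfy $x^{2l}/\mu_{2l}=\sum_k\binom lk\mathrm{He}_{2k}(x)/\mu_{2k}$. Hence
\[
Q_n(s)=\frac1n\sum_{i=1}^n\sum_{k=0}^{k_n}b_k(s\sigma_i^2)\frac{\mathrm{He}_{2k}(\Delta_i/\sigma_i)}{\mu_{2k}},\qquad b_k(v):=\frac{v^kP^{(k)}(v)}{k!}.
\]
Let $b_k^*:=\sup_{[0,1+2\delta]}|b_k|$. Since $(2k)!/\mu_{2k}^2\le2k$ for $k\ge1$, we obtain, for $s\in[0,s_1]$,
\begin{equation}\label{var}
\var Q_n(s)\le\sum_{k\ge1}2k\,(b_k^*)^2\,\frac1{n^2}\sum_{i,j}\corr(\Delta_i,\Delta_j)^{2k}.
\end{equation}
We split this sum at $k_*:=\lceil1/\nu\rceil$.

For $k<k_*$ we use Markov's inequality: a polynomial $R$ of degree $d$ on an interval of length $\ell$ satisfies $\|R'\|_\infty\le2d^2\|R\|_\infty/\ell$. With \eqref{Pbd}, it gives $b_k^*\le(\ln n)^C$. By \eqref{basic}, these terms contribute at most $(\ln n)^Cn^{-\nu}$.

For $k\ge k_*$, the double sum in \eqref{var} is at most its value at $k_*$, which is $O(n)$. For $v\in(0,1+2\delta]$, the disc with center $v$ and radius $(1+\gamma/4)v$ lies in the region of \eqref{approx}. Cauchy's estimates give $b_k^*\le2n^{(1-\gamma)/2}(1+\gamma/4)^{-k}$. These terms contribute $O(n^{-\gamma})$.

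Thus $\var Q_n(s)\le n^{-c}$ on $[0,s_1]$. Now $Q_n-\E Q_n$ is a polynomial in $s$ of degree at most $k_n$. By Markov's inequality again, its supremum norm on $[0,s_1]$ is at most twice its largest modulus at $2k_n^2+1$ equally spaced points. By Chebyshev's inequality, this norm is at most $1$ outside an event of probability $n^{-c}$. Off that event, \eqref{mean0} and \eqref{mean1} give $s_0(1-Cn^{-\nu})\le\widehat s\le s_1$, and hence
\begin{equation}\label{sandwich}
h_{\min}-n^{-c}\le\frac{\ln\widehat s}{2\ln n}\le h_{\min}+2\bar\epsilon_n .
\end{equation}
Since $|\widehat h-h_{\min}|\le1$ always, part (i) follows.

\subsubsection{Unknown scale}

Let $r\in[2,3]$. By \eqref{basic} and the H\"older continuity of $h$,
\[
\E V(B^h,r)^n=n\mu_r\int_0^1n^{-rh(t)}dt\,\big(1+O(n^{-\nu})\big).
\]
By \eqref{A}, the integral is at least $c\,n^{-rh_{\min}}(\ln n)^{-1/p}$. The Hermite expansion shows that the correlation of $|\Delta_i|^r$ and $|\Delta_j|^r$ is at most $|\corr(\Delta_i,\Delta_j)|$. Hence $\var V(B^h,r)^n\le Cn^{2-2rh_{\min}-\nu}$. So, outside an event of probability $n^{-c}$,
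\begin{equation}\label{lln}
V(B^h,r)^n=n\mu_r\int_0^1n^{-rh(t)}dt\,\big(1+O(n^{-c})\big).
\end{equation}
The constants do not depend on $r$, and the same argument applies to a shifted grid.

The power $r_n$ was chosen so that $(n/2)^{-r_nh(t)}=n^{-2h(t)}$ for all $t$. When we apply \eqref{lln} to the numerator and the denominator of $\widehat\sigma$, the two integrals therefore cancel exactly. This gives $(\widehat\sigma/\sigma)^{r_n-2}=1+O(n^{-c})$. Since $r_n-2\ge1/\ln n$, we get $|\ln(\widehat\sigma/\sigma)|\le Cn^{-c}\ln n$.

Replacing $B^h$ by $Y/\widehat\sigma$ multiplies $\widehat s$ by $(\widehat\sigma/\sigma)^2$. The middle term of \eqref{sandwich} thus changes by $O(n^{-c})$, which proves (ii). \qed

\subsection{Proof of Theorem \ref{main}}

Let $T$ be an $m$-global estimator, and take $h_0,h_1$ from Proposition \ref{pair}. The statistic $T':=\min\{1,|T-\min h_0|/\epsilon_n\}$ is $m$-global. It satisfies $|T-\min h_0|\ge\epsilon_nT'$ and $|T-\min h_1|\ge\epsilon_n(1-T')$. By \eqref{tv}, uniformly in $T$,
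\[
\E_{h_0}|T-\min h_0|+\E_{h_1}|T-\min h_1|\ge\epsilon_n(1-o(1)).
\]
Combining this with \eqref{gap} and Proposition \ref{upper}, we obtain
\[
(1-o(1))\,\frac{1-\gamma}{(1+\gamma)^2}\cdot\frac{\pi^2\lambda^2}{16}\ \le\ (\ln n)^3\,\cR_n\ \le\ \frac{\pi^2\lambda_n^2}{16(1-\gamma)^4}+o(1).
\]
If $p<\infty$, divide by $(\ln\ln n)^2$, let $n\to\infty$, and then let $\gamma\to0$. This proves (i).

If $p=\infty$, then $\lambda_n=\ln(12/\kappa)$, and \eqref{small} holds for some $\lambda>0$. This gives the first claim of (ii). For fixed $\gamma$ and all small $\kappa$, condition \eqref{small} holds with $\lambda=(1-\gamma)\ln(1/\kappa)$. Letting $\kappa\to0$ and then $\gamma\to0$ gives the second claim. \qed

\begin{small}
\begin{thebibliography}{CDRV21}

\bibitem[Arc94]{Ar} M.~A. Arcones. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.}, 22:2242--2274, 1994.

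\bibitem[BS13]{BS} J.-M. Bardet and D.~Surgailis. Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. \emph{Stochastic Process. Appl.}, 123:1004--1045, 2013.

\bibitem[CDRV21]{CDRV} A.~Carpentier, S.~Delattre, E.~Roquain and N.~Verzelen. Estimating minimum effect with outlier selection. \emph{Ann. Statist.}, 49:272--294, 2021.

\bibitem[HN24]{HN} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem[LNS99]{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem[LP16]{LP} J.~Lebovits and M.~Podolskij. Estimation of the global regularity of a multifractional Brownian motion. arXiv:1607.02391, 2016.

\bibitem[MW25]{MW} F.~Mies and B.~Wilkens. Rough Hurst function estimation. arXiv:2511.10103, 2025.

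\bibitem[PSW17]{PSW} Y.~Polyanskiy, A.~T. Suresh and Y.~Wu. Sample complexity of population recovery. In \emph{Proceedings of the Conference on Learning Theory}, 2017.

\bibitem[SH20]{SH} J.~Shen and T.~Hsing. Hurst function estimation. \emph{Ann. Statist.}, 48:838--862, 2020.

\end{thebibliography}
\end{small}

\end{document}
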